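# The Limits of Renewal Resetting: Sharp Risk Comparisons with Tuned Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow with Poisson resetting has the ridge estimator as its stationary mean, and other renewal reset laws give spectral filters that can predict better than ridge. We determine how much better. For every fixed design, signal and reset law, the average of $N$ independent equilibrium snapshots has at least $(N+1)/(2N)$ times the risk of optimally tuned ridge, and this constant is best possible for every $N$. A single snapshot therefore never improves on tuned ridge, while the stationary mean can at most halve its risk. For reset laws with nonincreasing mean residual life, including Erlang and periodic resetting, the exact constant for the stationary mean is $(1+\mathrm{CV}^2)/2$, where $\mathrm{CV}$ is the coefficient of variation of the reset interval. We then consider out-of-sample prediction under Gaussian design. The constants for the stationary mean remain asymptotically exact whenever tuned ridge is consistent, with no assumption on the dimension or the covariance spectrum.

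## 1 Introduction

Ridge regression [1] is the usual reference point for spectral regularization, and several methods are known never to be much worse. In fixed design, principal component regression has at most four times the risk of ridge [2], and early-stopped gradient flow has at most $1.69$ times that risk [3]. Recent work obtains constant-factor comparisons in random design, first between gradient descent and ridge [4] and then between principal component regression and all monotone filters [5]. These comparisons cannot be reversed: both early stopping and spectral truncation can beat optimally tuned ridge by an arbitrarily large factor.

Averaging along the optimization path behaves differently. Geometric averaging of iterates acts like ridge [6], and exponential averaging of gradient flow equals ridge [7]. Uniform averaging suffers from saturation, which tail averaging removes [8]. Those results concern identities or convergence rates. Exact limits on the benefit of averaging are known for nested least-squares projections, where averaging can remove at most half of the risk of the best single model; see [9, 10, 11]. That analysis relies on the orthogonal increments of nested projections, which smooth filters do not have.

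Stochastic resetting [12] gives a dynamical meaning to such averages. Jolakoski [13] identified ridge with the stationary mean of Poisson-reset gradient flow and derived the filter and snapshot risk for a general renewal law. In the experiments of that paper, Erlang and periodic filters improve test error over tuned ridge by a few percent, more regular laws do better, and a sharp cutoff does better still. The paper also shows that a Poisson snapshot is no better than ridge at the matched penalty, and it leaves optimization over renewal laws open.

These observations suggest two questions. Could a better reset law, on a more favorable problem, give a large improvement over tuned ridge? And does any improvement survive when the reset process is actually run, so that its timing variance must be paid? We answer both with sharp constants. The main difficulty is that the renewal class contains two separate mechanisms, regular timing and mixing of time scales, each of which can halve the ridge risk. We show that their gains cannot be compounded. To our knowledge, the sharp constant is new even for the plain time average of gradient flow.

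Section 2 defines the comparison. Sections 3 and 4 treat the stationary mean, first for regular laws and then for all renewal laws. Section 5 adds trajectory fluctuations, and Section 6 passes to random design. The longer calculations are in the appendices.

## 2 Linear Models: Risk Relative to Tuned Ridge

Let $y=X\beta_0+\eta$, where $X\in\mathbb R^{n\times d}$ is fixed and $\eta$ has mean zero and covariance $\sigma^2I$ with $\sigma>0$. Write $H=X^\top X$, with eigenpairs $(\mu_i,v_i)$, and $w^\star=H^+X^\top y$.

A *residual filter* is a function $h:[0,\infty)\to[0,1]$ with $h(0)=1$. Its retained fraction is $g=1-h$, and its estimator is $g(H)w^\star$. The estimation risk is

$$
R(h)=\mathbb E\|g(H)w^\star-\beta_0\|^2=\sum_i\big[a_i\,h(\mu_i)^2+c_i\,g(\mu_i)^2\big],\tag{1}
$$

where $a_i=(v_i^\top\beta_0)^2$ and $c_i=\sigma^2/\mu_i$, with $c_i=0$ if $\mu_i=0$. The in-sample prediction loss $\|X(w-\beta_0)\|^2$ gives the same expression with both weights multiplied by $\mu_i$. Everything in Sections 3–5 applies to either loss.

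Conversely, any finite list of curvatures $\mu_i>0$ and weights $a_i,c_i\ge0$ arises as a limit of regression problems. Repeat $\mu_i$ exactly $1+\lceil c_i\mu_i/\sigma^2\rceil$ times, put the coefficient $\sqrt{a_i}$ on one copy, and let $\sigma\downarrow0$. The risks converge to (1) uniformly in $h$. For prediction loss, use $1+\lceil c_i/\sigma^2\rceil$ copies and the coefficient $\sqrt{a_i/\mu_i}$. We therefore call any functional (1) with nonnegative weights a *problem*.

Ridge with penalty $1/t$ has residual $p_t$ and retained fraction $q_t$. Its optimally tuned risk is $R^*$:

$$
p_t(\mu)=\frac1{1+t\mu},\qquad q_t(\mu)=\frac{t\mu}{1+t\mu},\qquad R^*=\min_{t\in[0,\infty]}R(p_t).\tag{2}
$$

The endpoints are defined by continuity in $t$. We will often use

$$
p_t\ge\theta\,p_{\theta t},\qquad q_{\theta t}\ge\theta\,q_t\qquad(0\le\theta\le1).\tag{3}
$$

Now reset gradient flow to the origin after independent intervals distributed as $S>0$, with $\tau=\mathbb E S<\infty$. The reset times are independent of the data. As in [13], the equilibrium age $A$ has density $\Pr(S>a)/\tau$, and a snapshot is

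$$
w=(I-e^{-AH})w^\star+\xi,\qquad \mathbb E[\xi\mid A,y]=0.
$$

Here $\xi=0$ for gradient flow, and $\xi$ is the accumulated noise in the Ornstein–Uhlenbeck (OU) model of [13]. In both cases the stationary mean has residual $h_S(\mu)=\mathbb E e^{-\mu A}$ and retained fraction $g_S=1-h_S$.

Let $R_{S,N}$ be the risk of the average of $N$ snapshots that are independent given the data. The bias–variance decomposition gives

$$
R_{S,N}=\Big(1-\frac1N\Big)R(h_S)+\frac1N R_{S,1}.\tag{4}
$$

The largest possible benefit of the mean filter is measured by

$$
\rho(S)=\inf\frac{R(h_S)}{R^*},\tag{5}
$$

where the infimum is over all problems with $R^*>0$. Rescaling $S$ is equivalent to rescaling the curvatures. Thus $\rho(S)$ depends only on the shape of the law, and it already allows for optimal tuning of the mean reset interval.

## 3 Regular Reset Laws: The Exact Gain

Let $m(a)=\mathbb E[S-a\mid S>a]$ be the mean residual life. Then $\Pr(A>a)=m(a)\Pr(S>a)/\tau$. Since $g_S(\mu)=\mu\int_0^\infty e^{-\mu a}\Pr(A>a)\,da$, it follows that

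$$
\frac{g_S(\mu)}{\mu\,h_S(\mu)}=\frac{\mathbb E[m(A)e^{-\mu A}]}{\mathbb E[e^{-\mu A}]},\qquad \mathbb E\,m(A)=\mathbb E A.\tag{6}
$$

The left side of the first identity is the reciprocal of the modewise effective penalty introduced in [13].

Suppose that $m$ is nonincreasing. The ratio in (6) is then at most $m(0)=\tau$. It is at least $\mathbb EA$, because two nonincreasing functions of $A$ have nonnegative covariance. Equivalently,

$$
h_S\ge p_\tau,\qquad g_S\ge q_{\mathbb EA}.\tag{7}
$$

Take $t=\sqrt{\tau\,\mathbb EA}$ and $\theta=\sqrt{\mathbb EA/\tau}\le1$. By (3) and (7), $h_S\ge\theta p_t$ and $g_S\ge\theta q_t$. Hence $R(h_S)\ge(\mathbb EA/\tau)R(p_t)$ on every problem.

To see that the constant is exact, rescale time so that $\tau\,\mathbb EA=1$. Place the signal on a strong mode and the noise on a weak one:

$$
R(h)=L^2h(L)^2+L^2g(1/L)^2.\tag{8}
$$

The ridge risk is $(t+1/L)^{-2}+(1/t+1/L)^{-2}$, whose minimum tends to $2$ as $L\to\infty$. For the reset filter,

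$$
Lh_S(L)=\frac{1-\mathbb Ee^{-LS}}{\tau}\to\frac1\tau,\qquad Lg_S(1/L)\to\mathbb EA,
$$

so $R(h_S)\to2\,\mathbb EA/\tau$. Finally, $\mathbb EA=\mathbb E S^2/(2\tau)$. We conclude that, *for every reset law with nonincreasing mean residual life,*

$$
\boxed{\ \rho(S)=\frac{1+\mathrm{CV}^2}{2},\qquad \mathrm{CV}^2=\frac{\operatorname{Var}S}{\tau^2}.\ }\tag{9}
$$

Gamma laws of shape $k\ge1$ have nondecreasing hazard rate, so (9) applies and gives $\rho=(k+1)/(2k)$. Periodic resetting gives $\rho=1/2$. The largest risk reductions for Erlang-2, Erlang-3, Erlang-5 and periodic resetting are therefore $1/4$, $1/3$, $2/5$ and $1/2$. This agrees with the ordering by regularity observed in [13].

The ceiling comes from averaging over the reset cycle. On problem (8), gradient flow stopped at the fixed time $L^{-1/2}$ has risk at most $L^2e^{-2\sqrt L}+1/L$, which tends to zero.

## 4 General Renewal Laws: A Factor of Two

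Let $T$ be the length-biased reset interval, with $\Pr(T\in dt)=t\Pr(S\in dt)/\tau$. Comparing densities gives the classical representation $A\overset d=UT$, where $U$ is uniform on $[0,1]$ and independent of $T$ [14]. Every renewal filter is thus a mixture of periodic filters. Applying (7) to each period gives

$$
h_S\ge\mathbb E\,p_T,\qquad g_S\ge\mathbb E\,q_{T/2}.\tag{10}
$$

The result for periodic resetting does not pass directly to mixtures. Risk is convex in the filter, so a mixture can be better than all of its components. The cross terms between different periods must be controlled.

### 4.1 An inequality for pairs of periods

There is nothing to prove if $R^*=0$, so normalize $R^*=1$. For $s,t\ge0$, define

$$
B(t)=\sum_ia_i\,p_t(\mu_i)^2,\qquad V(t)=\sum_ic_i\,q_t(\mu_i)^2,
$$

$$
K(s,t)=\sum_i\big[a_i\,p_s(\mu_i)p_t(\mu_i)+c_i\,q_{s/2}(\mu_i)q_{t/2}(\mu_i)\big].
$$

The function $B$ is nonincreasing, $V$ is nondecreasing, and $B+V\ge1$. If $T'$ is an independent copy of $T$, then (10) gives

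$$
R(h_S)\ge\mathbb E\,K(T,T').\tag{11}
$$

If $B\ge1/2$ everywhere, then $K(s,t)\ge B(\max\{s,t\})\ge1/2$, and so $R(h_S)\ge1/2$. Otherwise $B$ takes the value $1/2$, since it is continuous and $B(0)\ge1$. Rescale time so that $B(1)=1/2$, which implies $V(1)\ge1/2$. Define

$$
\psi(t)=\begin{cases}\max\{1-2V(t),0\},&t<1,\\ 0,&1\le t\le2,\\ 2B(t/2)-1,&t>2.\end{cases}
$$

Appendix A proves the pointwise inequality

$$
K(s,t)\ge\tfrac12+\tfrac12\,\psi(s)\psi(t)\qquad(s,t\ge0).\tag{12}
$$

A pair consisting of one short and one long period may have $K<1/2$. Inequality (12) shows that pairs of two short or two long periods always make up the deficit. Indeed, (11) becomes

$$
R(h_S)\ge\tfrac12+\tfrac12\big(\mathbb E\,\psi(T)\big)^2.
$$

Undoing the normalization, we obtain, *for every renewal law and every problem,*

$$
\boxed{\ R(h_S)\ge\tfrac12R^*.\ }\tag{13}
$$

The constant is best possible by (9).

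### 4.2 Consequences

**Poisson resetting is the only law that never improves on tuned ridge.** With weights $a_i=g_S(\mu_i)$ and $c_i=h_S(\mu_i)$, the $i$th term of (1) is uniquely minimized at $h(\mu_i)=h_S(\mu_i)$. Hence $\rho(S)\le1$. If $S$ is not exponential, then $h_S$ is not a ridge residual [13, Section 4], so the ratio in (6) differs at some two curvatures. No $p_t$ with $t\in[0,\infty]$ matches $h_S$ at both, and therefore $\rho(S)<1$. For exponential $S$, the filter is itself a ridge filter and $\rho(S)=1$.

**The competing ridge penalty need not be tuned.** For every $S$ there is a probability measure $\pi$ on $[0,\infty]$, depending only on $S$, such that

$$
\rho(S)\int p_t(\mu)^2\,\pi(dt)\le h_S(\mu)^2,\qquad \rho(S)\int q_t(\mu)^2\,\pi(dt)\le g_S(\mu)^2\qquad(\mu\ge0).\tag{14}
$$

To prove this, consider for $\mu>0$ the functions $t\mapsto\rho(S)p_t(\mu)^2-h_S(\mu)^2$ and $t\mapsto\rho(S)q_t(\mu)^2-g_S(\mu)^2$. They are continuous on the compact interval $[0,\infty]$. By (5), every finite convex combination of them has a nonpositive minimum. The minimax theorem then supplies a measure satisfying any finite collection of the inequalities (14), and weak compactness supplies one satisfying all of them. At $\mu=0$, they follow from $\rho(S)\le1$.

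**The factor two also holds in discrete time.** Run gradient descent from zero with step size $\gamma\le1/\|H\|$, and average the iterates $0,\dots,k-1$. On the spectrum of $H$, the resulting filter satisfies

$$
\frac{g(\mu)}{\mu h(\mu)}=\gamma\,\frac{\sum_{i<k}(k-1-i)(1-\gamma\mu)^i}{\sum_{i<k}(1-\gamma\mu)^i}\in\Big[\frac T2,T\Big],\qquad T=\gamma(k-1).
$$

Any average with fixed nonincreasing weights is a mixture of these averages, so it satisfies (10) on the spectrum. The proof of (13) used nothing else. Thus no such scheme, including Polyak–Ruppert averaging, can have less than half the risk of tuned ridge.

## 5 Beyond the Mean: Snapshots and Replicas

For a snapshot, the filter is squared before it is averaged over the age. Dropping the nonnegative contribution of $\xi$ gives

$$
R_{S,1}\ge\sum_i\big[a_i\,\mathbb E e^{-2\mu_iA}+c_i\,\mathbb E(1-e^{-\mu_iA})^2\big],
$$

with equality for gradient flow. Appendix B shows that, for all $x\ge0$,

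$$
\int_0^1e^{-2xu}\,du\ge\Big(\frac{\sqrt3}{x+\sqrt3}\Big)^2,\qquad \int_0^1(1-e^{-xu})^2\,du\ge\Big(\frac{x}{x+\sqrt3}\Big)^2.\tag{15}
$$

Set $x=\mu_iT$. Then (15) says that ridge with penalty $\sqrt3/T$ is at least as good as a snapshot with period $T$, in every mode and in both terms of the risk. Averaging over the length-biased interval yields

$$
R_{S,1}\ge\mathbb E\,R(p_{T/\sqrt3})\ge R^*.\tag{16}
$$

Whatever a reset law gains through the shape of its mean filter is therefore lost to timing variance in a single snapshot.

The representation $A\overset d=UT$ also shows that $R_{S,1}$ is exactly an average of periodic snapshot risks, with or without OU noise. The infimum of the snapshot risk over all renewal laws consequently equals its infimum over deterministic periods. This parallels the optimality of deterministic restart for mean first-passage times [15].

Combining (4), (13) and (16) gives the main fixed-design result. *For every renewal law, every problem and every $N\ge1$,*

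$$
\boxed{\ R_{S,N}\ge\frac{N+1}{2N}\,R^*,\ }\tag{17}
$$

*and the constant cannot be increased for any $N$.*

To verify the last assertion, take $\xi=0$ and the problem

$$
R(h)=h(1/L)^2+g(L)^2.
$$

For ridge, the first term is at least $L^2/(L+1)^2$ when $t\le1$, and the second has the same lower bound when $t\ge1$. Hence $R^*\ge L^2/(L+1)^2$.

Let $S$ equal $\varepsilon$ with probability $1/(1+\varepsilon^2)$ and $1/\varepsilon$ otherwise. The length-biased interval takes these two values with equal probability. As $\varepsilon\downarrow0$, a snapshot becomes a fair choice between $0$ and $w^\star$, so $R_{S,1}\to1$ and $R(h_S)\to1/2$. By (4), $R_{S,N}\to(N+1)/(2N)$. Letting $L\to\infty$ proves sharpness.

This example is the opposite of (8): the signal is on the weak mode, and the reset law is extremely irregular. For the stationary mean, both examples reach the same limit $1/2$.

## 6 Beyond Fixed Design: Out-of-Sample Prediction

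Now let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$ and $\eta$ independent of $X$. Define the excess prediction risk

$$
\mathcal E(h)=\mathbb E\big\|\Sigma^{1/2}(g(H)w^\star-\beta_0)\big\|^2,\qquad \mathcal E_S=\mathcal E(h_S),\qquad \mathcal E^*=\inf_{t>0}\mathcal E(p_t),
$$

where the expectation includes the design. Since $\Sigma$ and $H$ need not commute, this risk is not of the form (1).

Normalize $\sigma=1$, and choose coordinates in which $\Sigma=\operatorname{diag}(\ell_1,\dots,\ell_d)$. Changing the sign of a column preserves the law of $X$, so the off-diagonal entries of $\mathbb E[h(H)\Sigma h(H)]$ vanish. Therefore

$$
\mathcal E(h)=\sum_j\beta_{0,j}^2\,\mathbb E[h(H)\Sigma h(H)]_{jj}+\bar V(h)\ \ge\ \bar B(h)+\bar V(h),\tag{18}
$$

where

$$
\bar B(h)=\sum_j\ell_j\beta_{0,j}^2\big(\mathbb E\,h(H)_{jj}\big)^2,\qquad \bar V(h)=\mathbb E\operatorname{Tr}\big[\Sigma H^+g(H)^2\big].
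$$

The inequality follows from $[h(H)\Sigma h(H)]_{jj}\ge\ell_jh(H)_{jj}^2$ and Jensen's inequality.

Each $\mathbb E\,h(H)_{jj}$ is the integral of $h$ against a probability measure, and $\bar V(h)$ is the integral of $g^2$ against a positive measure. Apply (14), using Minkowski's integral inequality for $\bar B$ and Tonelli's theorem for $\bar V$. This gives

$$
\inf_{0<t<\infty}\big[\bar B(p_t)+\bar V(p_t)\big]\le\int\big[\bar B(p_t)+\bar V(p_t)\big]\,\pi(dt)\le\frac{\mathcal E_S}{\rho(S)}.\tag{19}
$$

The values at $t=0$ and $t=\infty$ are limits of interior values, so they do not affect the infimum.

It remains to show that, for ridge, little was lost in (18). Appendix C proves the following estimate. For each $C_0>0$ there is a sequence $\varepsilon_n\to0$, depending only on $C_0$, such that for all sufficiently large $n$,

$$
\mathcal E^*\le(1+\varepsilon_n)\big[\bar B(p_t)+\bar V(p_t)+\bar B(p_t)\bar V(p_t)\big]\quad\text{whenever }0<t<\infty,\ \bar V(p_t)\le C_0.\tag{20}
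$$

The form of (20) is familiar from deterministic equivalents for ridge and other filters [16, 17]. Those are two-sided approximations under spectral conditions. Here only one direction is needed and the penalty may be retuned, which lets us dispense with such conditions.

Choose a near-minimizer in (19), and use $\bar B\bar V\le(\bar B+\bar V)^2/4$ and $\rho(S)\ge1/2$. Restoring $\sigma$, we obtain the following result. *For each $C>0$ there are $n_0$ and $\varepsilon_n\to0$, depending only on $C$, such that for all $n\ge n_0$ and all $d,\Sigma,\beta_0,\sigma,S$ with $\mathcal E_S\le C\sigma^2$,*

$$
\boxed{\ \mathcal E^*\le(1+\varepsilon_n)\,\frac{\mathcal E_S}{\rho(S)}\Big(1+\frac{\mathcal E_S}{4\rho(S)\sigma^2}\Big)\le(1+\varepsilon_n)\Big(2\mathcal E_S+\frac{\mathcal E_S^2}{\sigma^2}\Big).\ }\tag{21}
$$

Up to the factor $1+\varepsilon_n$, the test error $\sigma^2+\mathcal E_S$ is thus at least the geometric mean of the noise variance $\sigma^2$ and the tuned ridge test error $\sigma^2+\mathcal E^*$.

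Consider any sequence of Gaussian problems and reset laws with $n\to\infty$ and $\mathcal E^*/\sigma^2\to0$. Either $\mathcal E_S\ge\mathcal E^*$, or (21) applies with a vanishing correction. Hence

$$
\liminf_{n\to\infty}\frac{\mathcal E_S}{\rho(S)\,\mathcal E^*}\ge1.\tag{22}
$$

The dimension may grow at any rate, and the covariance may be arbitrarily ill-conditioned.

The constant in (22) is exact for each law. Fix an in-sample prediction problem with Hessian $H_0\succ0$ whose risk ratio is close to $\rho(S)$. Keep $\beta_0$ and $\sigma$ fixed, and take $\Sigma=H_0/n$. Then $H\to H_0$ in probability. Moreover, $\operatorname{Tr}(H_0H^{-1})\to d$ in $L^1$, because it is nonnegative, converges in probability, and has mean $nd/(n-d-1)$. The ridge filters are equicontinuous on compact subsets of $(0,\infty)$. It follows that $n\mathcal E(p_t)\to R(p_t)$ uniformly in $t$, and likewise $n\mathcal E_S\to R(h_S)$.

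## 7 Conclusion and discussion

Changing the reset law can improve on ridge, but the improvement has an exact limit. A single snapshot gains nothing, $N$ replicas can remove at most the fraction $(N-1)/(2N)$ of the tuned ridge risk, and the stationary mean can remove at most one half. For regular laws, the largest reduction achieved by the mean is $(1-\mathrm{CV}^2)/2$.

These limits separate renewal filters from early stopping and spectral truncation, whose gains are unbounded. The equilibrium age always has a nonincreasing density, so a reset process spends at least as much time early in its trajectory as late in it. An average along the gradient-flow path can exceed the factor two only by giving up this property, for example by discarding an initial part of each cycle.

The fixed-design bounds hold at every sample size. The out-of-sample bound is asymptotic and concerns Gaussian features and the stationary mean. We do not claim that its quadratic correction is optimal. It also remains open to find the sharp replica constants in random design, and a closed form for $\rho(S)$ outside the class of Section 3.

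## Appendix

### A Derivation of the Pair Inequality

We first record two product bounds. Let $u>0$ and $r=st/(2u^2)$. Then

$$
p_sp_t\ge\frac{p_u^2}{1+r^2}\quad\text{if }0\le s,t\le2u,\qquad q_{s/2}\,q_{t/2}\ge\frac{r^2\,q_u^2}{1+r^2}\quad\text{if }s,t\ge u.\tag{A1}
$$

For the first, scale to $u=1$. The inequality $(2-s)(2-t)\ge0$ gives $s+t\le2+r$. Hence

$$
(1+r^2)(1+\mu)^2-(1+s\mu)(1+t\mu)\ge\big(r(1+\mu)-\mu\big)^2+r\mu\ge0.
$$

The second follows by applying the first to $(2/s,2/t,1/u)$, since $q_t(\mu)=p_{1/t}(1/\mu)$.

We now prove (12). Recall that $B(1)=1/2\le V(1)$, $B+V\ge1$ and $|\psi|\le1$. By symmetry, assume $s\le t$. The following five cases are exhaustive.

**Case $t<1$.** Here $\psi(s),\psi(t)\ge0$, and

$$
K(s,t)\ge B(t)\ge\max\{\tfrac12,1-V(t)\}=\tfrac12+\tfrac12\psi(t)\ge\tfrac12+\tfrac12\psi(s)\psi(t).
$$

**Case $s>2$.** Here $\psi(s),\psi(t)\le0$, and

$$
K(s,t)\ge V(s/2)\ge1-B(s/2)=\tfrac12+\tfrac12|\psi(s)|\ge\tfrac12+\tfrac12\psi(s)\psi(t).
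$$

**Case $1\le t\le2$.** Here $\psi(t)=0$. Put $r=st/2$. The first bound in (A1) with $u=1$, together with (3), gives

$$
K(s,t)\ge\frac{B(1)}{1+r^2}+\frac r2V(1)\ge\frac12\Big(\frac1{1+r^2}+\frac r2\Big)\ge\frac12.
$$

The last step uses $1+r^2\ge2r$.

**Case $1\le s\le2$.** Here $\psi(s)=0$. With the same $r$, inequality (3) and the second bound in (A1) give

$$
K(s,t)\ge\frac{B(1)}{2r}+\frac{r^2V(1)}{1+r^2}\ge\frac12\Big(\frac1{2r}+\frac{r^2}{1+r^2}\Big)\ge\frac12.
$$

**Case $s<1$ and $t>2$.** Put $x=B(t/2)$ and $y=\min\{V(s),1/2\}$. Both lie in $[0,1/2]$. By (3), $x\ge2/t^2$ and $y\ge s^2/2$, so $s^2/t^2\le xy$.

Apply the first bound in (A1) with $u=t/2$ and the second with $u=s$. The second is not needed when $s=0$. This gives

$$
K(s,t)\ge\frac{B(t/2)+V(s)}{1+4s^2/t^2}\ge\frac{x+y}{1+4xy}\ge x+y-2xy.
$$

The last step follows from the identity

$$
(x+y)-(1+4xy)(x+y-2xy)=2xy(1-2x)(1-2y)\ge0.
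$$

Finally, $\psi(s)=1-2y$ and $\psi(t)=2x-1$, so $x+y-2xy=\tfrac12+\tfrac12\psi(s)\psi(t)$. This proves (12).

### B Derivation of the Snapshot Inequalities

Let $x>0$ and $c=\sqrt3$. The standard bound $x\coth x\le1+x^2/3$ gives

$$
\Big(\int_0^1e^{-2xu}\,du\Big)^{-1}=x+x\coth x\le1+x+\frac{x^2}3\le\Big(1+\frac xc\Big)^2.
$$

This is the first inequality in (15).

For the second, $e^x-1\ge x+x^2/2$ implies

$$
\Big(\frac{x}{1-e^{-x}}\Big)^2\le\Big(x+\frac2{x+2}\Big)^2=x^2+1+\frac{x(3x+4)}{(x+2)^2}.
$$

Since $9c<16$, we have

$$
\frac{3x+4}{(x+2)^2}\le\frac3{x+2}\le\frac8{x+3c},\qquad x^2+1+\frac{8x}{x+3c}=\frac{(x+c)^3}{x+3c}.
$$

Consequently,

$$
(1-e^{-x})^2\ge\frac{x^2(x+3c)}{(x+c)^3}=\frac{d}{dx}\,\frac{x^3}{(x+c)^2}.
$$

Integrating from $0$ to $x$ and dividing by $x$ proves the second inequality.

### C Ridge Risk under Gaussian Design

This appendix proves (20), with $\sigma=1$. Removing one feature at a time and separating large from small population eigenvalues are standard devices in the analysis of ridge [18].

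#### C.1 Exact identities

Write $\lambda=1/t$, $P_\lambda=\lambda(H+\lambda I)^{-1}$ and

$$
v(\lambda)=\bar V(p_{1/\lambda})=\mathbb E\operatorname{Tr}\big[\Sigma H(H+\lambda I)^{-2}\big].
$$

The function $v$ is nonincreasing. Let $X_j,\Sigma_j,H_j,v_j$ denote the corresponding objects with feature $j$ removed. Let $\tilde X$ and $\tilde X_j$ be $X$ and $X_j$ with an additional independent first row.

For any of these designs $Y$, define $G_Y=(YY^\top+\lambda I)^{-1}$ and $\zeta_Y=1/(G_Y)_{11}$. If $y_1^\top$ is the first row of $Y$ and $Y'$ contains the other rows, the Schur complement formula gives

$$
\zeta_Y=\min_{x:\,x_1=1}\big(\lambda\|x\|^2+\|Y^\top x\|^2\big)=\lambda+\lambda\,y_1^\top(Y'^\top Y'+\lambda I)^{-1}y_1.\tag{C1}
$$

In particular, $\zeta_Y$ increases with $\lambda$, and

$$
\frac d{d\lambda}\mathbb E\zeta_{\tilde X}=1+v(\lambda),\qquad\frac d{d\lambda}\mathbb E\zeta_{\tilde X_j}=1+v_j(\lambda).\tag{C2}
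$$

For an independent standard Gaussian vector $z$, invariance of $Y$ under rotations from the left shows that

$$
\frac{\|z\|^2}{z^\top G_Yz}\ \text{ has the law of }\zeta_Y\text{ and is independent of }\|z\|.\tag{C3}
$$

Write column $j$ of $X$ as $\sqrt{\ell_j}\,z_j$, and put

$$
\omega_j=z_j^\top G_{X_j}z_j,\qquad M_j=G_{X_j}X_j\Sigma_jX_j^\top G_{X_j}.
$$

Applying the Sherman–Morrison formula to $P_\lambda=I-X^\top G_XX$ gives

$$
(P_\lambda)_{jj}=\frac1{1+\ell_j\omega_j},\qquad (P_\lambda\Sigma P_\lambda)_{jj}=\ell_j\,\frac{1+z_j^\top M_jz_j}{(1+\ell_j\omega_j)^2},\qquad\mathbb E\,z_j^\top M_jz_j=v_j(\lambda).\tag{C4}
$$

#### C.2 Concentration and moments

Define

$$
r(\lambda)=\frac1n\,\mathbb E\operatorname{Tr}(\lambda G_X),\qquad u(\lambda)=\frac{\lambda}{r(\lambda)}.
$$

The function $r$ is continuous and nondecreasing, takes values in $(0,1]$, and tends to $1$ as $\lambda\to\infty$.

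Fix $\delta\in(0,1)$. In this subsection, assume $r(\lambda)\ge\delta$ and $Y\in\{X_j,\tilde X,\tilde X_j\}$. All asymptotic estimates may depend on $\delta$ but are uniform in $d,\Sigma,j,\lambda$.

By interlacing, adding or resampling a row, or deleting a column, changes $\operatorname{Tr}(\lambda G_Y)$ by at most one. McDiarmid's inequality therefore shows that this trace is within $\epsilon n$ of $nr(\lambda)$, except with probability exponentially small in $n$, for each fixed $\epsilon>0$. Since $0\preceq\lambda G_Y\preceq I$, Bernstein's inequality for weighted chi-squares gives the same statement for $\lambda z^\top G_Yz$. By (C3),

$$
\Pr\big(|\zeta_Y/u(\lambda)-1|>\epsilon\big)\le C_{\delta,\epsilon}\,e^{-c_{\delta,\epsilon}n}.\tag{C5}
$$

The same bound holds with $u(\lambda)\omega_j/n$ in place of $\zeta_Y/u(\lambda)$.

We next need a polynomial moment bound. For each $k$, we have $\lambda\omega_k\ge\delta n/2$ with probability $1-o(1)$. Hence (C4) gives

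$$
\mathbb E\big[1-(P_\lambda)_{kk}\big]\ge(1-o(1))\min\{1,\ell_k/\lambda\}.
$$

The left sides sum to $n(1-r(\lambda))\le(1-\delta)n$. For large $n$, therefore,

$$
\sum_k\min\{1,\ell_k/\lambda\}\le(1-\delta/2)n.\tag{C6}
$$

Let $\Pi$ be the projection onto the orthogonal complement of those columns of $Y$ with $\ell_k>\lambda$. By (C6), its rank $k_0$ is at least $\delta n/2$. Use $x=\Pi e_1/\Pi_{11}$ in (C1), so that $\|x\|^2=1/\Pi_{11}$. If $Y$ has $n'$ rows, the beta distribution of $\Pi_{11}$ gives

$$
\mathbb E\|x\|^8=\prod_{i=1}^4\frac{n'-2i}{k_0-2i}=O(1).
$$

Given $x$, the quantity $\|Y^\top x\|^2/\|x\|^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are the remaining $\ell_k\le\lambda$, whose sum is at most $n\lambda$ by (C6). Minkowski's inequality gives the first estimate below, and combining it with (C5) gives the second:

$$
\|\zeta_Y/\lambda\|_{L^4}=O(n),\qquad \mathbb E\zeta_Y=(1+o(1))\,u(\lambda).\tag{C7}
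$$

To bound the bias in (C4), put $Z=\max\{1,n/(u(\lambda)\omega_j)\}$. Then

$$
\frac{1+n\ell_j/u(\lambda)}{1+\ell_j\omega_j}\le Z.
$$

By (C3) and (C7), $\|Z\|_{L^4}=O(n)$. Also, by (C1),

$$
\operatorname{Tr}M_j\le\operatorname{Tr}\big[\Sigma_j(H_j+\lambda I)^{-1}\big]\le\mathbb E\big[\zeta_{\tilde X_j}/\lambda\,\big|\,X_j\big],
$$

so $\|z_j^\top M_jz_j\|_{L^4}=O(n)$. The event $Z>1+\epsilon$ has exponentially small probability. By Hölder's inequality, it contributes $o(1)$ to $\mathbb E[(1+z_j^\top M_jz_j)Z^2]$. We conclude that

$$
\mathbb E(P_\lambda\Sigma P_\lambda)_{jj}\le(1+o(1))\,\ell_j\,\frac{1+v_j(\lambda)}{(1+n\ell_j/u(\lambda))^2}\qquad\text{when }r(\lambda)\ge\delta.\tag{C8}
$$

#### C.3 The bias at a larger penalty

Now let $\lambda>0$ be arbitrary, subject only to $v(\lambda)\le C_0$. Let $\lambda_0$ be the smallest number at least $\lambda$ with $r(\lambda_0)\ge\delta$. Put $\lambda_1=(1+\delta)\lambda_0$ and $u_0=u(\lambda_0)$.

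By (C7), $\mathbb E\zeta_{\tilde X_j}$ and $\mathbb E\zeta_{\tilde X}$ differ by $o(\lambda_0)$ at both $\lambda_0$ and $\lambda_1$. Equation (C2) and the monotonicity of $v$ and $v_j$ give

$$
1+v_j(\lambda_1)\le\frac{\mathbb E\zeta_{\tilde X_j}(\lambda_1)-\mathbb E\zeta_{\tilde X_j}(\lambda_0)}{\delta\lambda_0}=\frac{\mathbb E\zeta_{\tilde X}(\lambda_1)-\mathbb E\zeta_{\tilde X}(\lambda_0)}{\delta\lambda_0}+o(1)\le1+v(\lambda)+o(1).
$$

Since $u(\lambda_1)\le(1+\delta)u_0$, inequality (C8) yields

$$
\mathbb E(P_{\lambda_1}\Sigma P_{\lambda_1})_{jj}\le(1+o(1))(1+\delta)^2\,\ell_j\,\frac{1+v(\lambda)}{(1+n\ell_j/u_0)^2}.\tag{C9}
$$

#### C.4 The mean residual at the original penalty

Either $\lambda_0=\lambda$ or $\lambda_0=\delta u_0$. In both cases, (C2) gives

$$
\mathbb E\big[\zeta_{\tilde X}(\lambda_0)-\zeta_{\tilde X}(\lambda)\big]\le(1+C_0)\,\delta u_0.
$$

The difference inside the expectation is nonnegative. Put $\theta=\sqrt{(1+C_0)\delta}$, and take $\delta$ small enough that $\theta<1/4$. Markov's inequality and (C5) at $\lambda_0$ show that

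$$
\Pr\big(\zeta_{\tilde X}(\lambda)\ge(1-2\theta)u_0\big)\ge1-\theta-o(1).\tag{C10}
$$

We transfer this bound to each feature. Let the $n$ columns of $W$ be an orthonormal basis of the hyperplane orthogonal to column $j$ of $\tilde X$, chosen as a function of that column alone. For an independent $z\sim\mathcal N(0,I_{n+1})$, the pair $(W^\top\tilde X_j,W^\top z)$ has the law of $(X_j,z_j)$. Every positive definite matrix $D$ satisfies

$$
D^{-1}\succeq W(W^\top DW)^{-1}W^\top.
$$

Taking $D=\tilde X\tilde X^\top+\lambda I$ shows that $\omega_j(\lambda)$ is stochastically dominated by $z^\top G_{\tilde X}z$.

By (C3), (C10) and concentration of $\|z\|^2$, for large $n$ we have $\omega_j(\lambda)\le n/((1-3\theta)u_0)$ with probability at least $1-3\theta$. Thus (C4) gives

$$
\mathbb E(P_\lambda)_{jj}\ge\frac{(1-3\theta)^2}{1+n\ell_j/u_0}.\tag{C11}
$$

Combine (C9) with (C11), multiply by $\beta_{0,j}^2$, and sum over $j$. Using $v(\lambda_1)\le v(\lambda)$, we obtain

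$$
\mathcal E^*\le\mathcal E(p_{1/\lambda_1})\le(1+o(1))\frac{(1+\delta)^2}{(1-3\theta)^4}\,\bar B(p_{1/\lambda})\big(1+v(\lambda)\big)+v(\lambda).
$$

The error depends only on $n$, $\delta$ and $C_0$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves (20).
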